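# A size–slowdown trade-off for on-line simulation by recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pascal Koiran has shown that recurrent networks are universal for every saturating output function with a smooth non-constant piece, and asked whether their exponential slowdown can be made polynomial. We consider on-line simulations, in which inputs arrive and answers are due at a fixed period. For every function in his class and all large $N$, a network of $N$ neurons simulates $n$ steps of a given Turing machine at period $n^{O(1/N)}$. Our main result is a matching lower bound. For a Baire-generic $C^\infty$ sigmoid in the class, every network of $N$ neurons, even with real weights, needs a period greater than $n^{1/(3N+2)}$, for infinitely many $n$, to simulate one binary stack.

## 1. Introduction

Koiran [5] proved that recurrent neural networks can simulate Turing machines for every output function in a large class $\mathscr U$. His simulation uses unary stacks and has an exponential slowdown. So does the simulation of Kilian and Siegelmann [4] for the standard sigmoid. The linear-bounded sigmoid, on the other hand, supports binary stacks and a constant slowdown [9]. Koiran asked whether a polynomial slowdown is possible throughout $\mathscr U$.

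We determine the best slowdown that can be guaranteed on $\mathscr U$ for on-line simulations, where each step must be completed in the same allotted time. For $n$ steps and $N$ neurons it is $n^{\Theta(1/N)}$. Thus every positive exponent can be reached, but for a generic smooth sigmoid no network reaches $n^{o(1)}$.

The earlier lower bounds that we know of are of a different kind. Maass and Orponen [7] assume fresh noise at every step, and Schmitt [8] studies the computation of real-valued functions. Here the task is Boolean, the arithmetic is exact, and the weights may depend on the output function in any way.

To prove the lower bound we add small random bumps to a sigmoid. When the network evaluates it at a new point, the low digits of the result are random, and they mask whatever was stored there. The difficulty is that the bumps never change: a network that returns to almost the same point meets the same bump, and can subtract it. We therefore make the network remember $3N+1$ words of very different lengths at once. Each word needs such returns at its own scale, and a count shows that $N$ neurons cannot supply enough of them.

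The count leaves one possibility open, which is to keep a word motionless. We show that the bumps rule this out too. Koiran likened his moving stacks to RAM chips that must be refreshed because they leak, and this part of our proof may be read as a converse to his remark.

The upper bound combines three known ideas: the Cantor encoding of Siegelmann and Sontag [9], the shrinking of a stack into the almost linear range of a neuron, used by Korsky and Berwick [6] for gated networks, and a hierarchy of buffers in the spirit of Hennie and Stearns [3]. The lower bound uses Yomdin's quantitative Sard theorem [10], and treats the bumps like a random oracle [2].

The results are stated in Section 2. Sections 3 and 4 prove the lower bound, and Section 5 the upper bound.

## 2. On-line simulations

A *$\phi$-network* with $N$ units and a binary input line $E$ evolves by

$$x(t+1)=\phi(u(t)),\qquad u(t)=Wx(t)+aE(t)-\theta,$$

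where $\phi$ acts on each coordinate. Its *parameters* are the entries of $W$, $a$, $\theta$ and $x(0)$. They are arbitrary real numbers.

**Definition 1** ([5]). The class $\mathscr U$ consists of the functions equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$ that are $C^2$, with non-vanishing derivative, on some open interval.

Let $\mathscr S$ be the set of non-decreasing $C^\infty$ functions in $\mathscr U$. With the topology of uniform convergence of each derivative, it is a complete metric space.

A *machine* is a deterministic finite automaton with finitely many binary stacks, initially empty. In one step it reads an input letter, sees the top of each stack (or that it is empty), makes at most one push or pop on each stack, and outputs a bit. Such machines simulate multitape Turing machines with constant slowdown. Input letters are words of three bits beginning with $1$.

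To run a network *at period* $\Delta\geq3$, we put the $i$th letter on the input line starting at time $(i-1)\Delta$, with zeros between letters. The $i$th *answer* is $x_1(i\Delta)$.

**Definition 2.** A network *simulates $n$ steps of $M$ at period $\Delta$* if, on every input of at most $n$ letters, each answer is within $1/3$ of the output of $M$. Its *slowdown* $\Delta(n)$ is the least such period, or $\infty$ if there is none.

Let $M_0$ be the machine with one stack whose letters are the instructions *push 0*, *push 1* and *pop*. It outputs the popped bit if there is one, and $0$ otherwise.

**Theorem 1.** *There is a dense $G_\delta$ set of functions $\phi\in\mathscr S$ with the following property. For every $N$, the slowdown of every $\phi$-network with $N$ units on $M_0$ satisfies*

$$\Delta(n)>n^{1/(3N+2)}\quad\text{for infinitely many } n.$$

**Theorem 2.** *For every machine $M$ there is a constant $c_M$ such that, for every $\phi\in\mathscr U$ and every $k\geq1$, some $\phi$-network with at most $c_Mk$ units simulates $M$ with slowdown $O(n^{1/k})$. Its answers are exactly $0$ or $1$.*

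For a generic $\phi\in\mathscr S$, the infimum of the exponents $\alpha$ for which $N$ units can simulate $M_0$ with slowdown $O(n^\alpha)$ is therefore $\Theta(1/N)$. In particular there is no fastest network: the exponent of any network is beaten by a larger one.

## 3. The perturbed sigmoid

Say that a continuous function $\phi:\mathbb R\to[0,1]$ *defeats* $(N,H,\Delta)$ if no $\phi$-network with $N$ units and parameters in $[-H,H]$ simulates $\Delta^{3N+2}$ steps of $M_0$ at any period at most $\Delta$. We shall prove the following.

**Proposition 1.** *Fix $N,H\geq1$, $r\geq3$, and a $C^r$ function $f:\mathbb R\to[0,1]$ made of finitely many polynomial pieces. For every large integer $\omega$ there is a function $h$ such that $f\circ h$ defeats $(N,H,2^\omega)$. Moreover $\|h-\mathrm{id}\|_{C^r}\to0$ as $\omega\to\infty$.*

**Proof of Theorem 1.** The answers are jointly continuous in the parameters and in $\phi$, for the uniform norm. By compactness, defeating a given triple is an open condition in that norm. Hence the set $\mathscr G_{N,H,m}$ of those $\phi\in\mathscr S$ that defeat $(N,H,\Delta)$ for some $\Delta\geq m$ is open.

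It is also dense. Given $\phi\in\mathscr S$ and $r$, compress the graph of $\phi$ slightly towards $x=1/2$, and take its variation-diminishing spline approximation of degree $r+1$ on a fine grid. This gives a non-decreasing piecewise polynomial $f$ which is $C^r$-close to $\phi$ and saturates outside a compact subinterval of $(0,1)$. For large $\omega$, the function $f\circ h$ is again non-decreasing, close to $\phi$, and saturated outside such a subinterval. Its convolution with a narrow enough mollifier belongs to $\mathscr G_{N,H,m}$.

By Baire's theorem, the intersection of these sets over all integers $N,H,m$ is a dense $G_\delta$. It has the stated property. □

Until the end of Section 4, $\omega$ is large and $\Delta=2^\omega$. Implied constants depend only on $N,H,r,f$. All the numbers $u_i(t)$ lie in a fixed interval $[-H',H']$.

### 3.1. Scales and blocks

Put $J=3N+1$, $K=2^N$ and $m_0=2$. For $j\geq1$ and $0\leq k\leq K$, let

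$$d_j=\omega^{K+3}\Delta m_{j-1},\qquad m_j=\omega^2d_j,\qquad D_j=\omega\Delta m_j,$$

$$\delta_j=2^{-d_j},\qquad \varepsilon_{j,k}=2^{-\omega^{k+1}D_j}.$$

Then $\delta_j>\varepsilon_{j,0}$, $\varepsilon_{j,k+1}=\varepsilon_{j,k}^{\omega}$ and $\delta_{j+1}=\varepsilon_{j,K}^{\omega}$. Also $m_J\leq\Delta^{3N+2}$. Set $T=\Delta m_J$, so that $T=2^{O(\omega)}$.

A *block of rank $0$* is the input *push 0, pop*. A *block of rank $j$* has $m_j$ letters and consists of:

- $\omega d_j$ pushes of independent uniform bits;
- $(m_j-2\omega d_j)/m_{j-1}$ independent blocks of rank $j-1$;
- $\omega d_j$ pops.

Let $B(x)=1-S(|x|)$ for $|x|\leq1$ and $B(x)=0$ elsewhere, where $S(x)$ is $\int_0^x y^r(1-y)^r\,dy$ normalized by $S(1)=1$. This bump is $C^r$ and positive on $(-1,1)$, and $\sum_{c\in\mathbb Z}B(x-c)=1$.

The *scales* are the numbers $\delta_j$ and $\varepsilon_{j,k}$ with $1\leq j\leq J$ and $k<K$. Define

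$$h(x)=x+\sum_{\text{scales }\lambda}\ \sum_{c\in\mathbb Z}\xi_{\lambda,c}\,B(x/\lambda-c),$$

where the *coefficients* $\xi_{\lambda,c}$ are independent and uniform in $[0,\lambda^{r+1}]$. Only finitely many of them affect $h$ on $[-H',H']$. We always have $\|h-\mathrm{id}\|_{C^r}=O(\delta_1)$.

A coefficient is *free* for a set $P\subset\mathbb R$ if its bump vanishes on $P$. We reveal each coefficient when the network first evaluates $h$ at a point where its bump is non-zero. At any moment, given all that has been revealed, the coefficients that are free for the points used so far are still independent and uniform.

**Lemma 1.** *Fix the parameters, a period at most $\Delta$, a set $P$ of at most $NT^3$ points, and the coefficients that are not free for $P$. Run the $(f\circ h)$-network on a random block of rank $J$. The probability that all its answers are within $0.35$ of the correct ones is at most $1/2$.*

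**Proof of Proposition 1 from Lemma 1.** Fix the parameters and the period. Make $T^2$ runs on independent blocks with the same $h$, and apply the lemma to each, taking for $P$ the points used in the earlier runs. It follows that the probability, over $h$, that the network is accurate to $0.35$ on every block of rank $J$ is at most $2^{-T^2}$.

The function $f\circ h$ is $O(1)$-Lipschitz. So there is a set of $2^{O(T)}$ parameter vectors, independent of $h$, that reproduces the answers of every admissible network to within $1/60$ up to time $T$. Since $\Delta\,2^{O(T)}2^{-T^2}<1$, some $h$ makes all these vectors fail at all periods. □

### 3.2. Choice of a time step

Consider a run as in Lemma 1, of duration $T'\leq T$. A *visit* is a pair $e=(t,i)$ with $0\leq t<T'$, and its *position* is $u_e=u_i(t)$.

A time $t$ is *inner* if it falls in a block of rank $0$. It then lies in one block of each rank. Let $P_j(t)$ consist of $P$ and the positions of all visits made before the start of the block of rank $j$ containing $t$.

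For inner $t$ and $1\leq j\leq J+1$, call the visit $(t,i)$ *$j$-new* if its position is more than $10\delta_j$ away from $P_{j-1}(t)$. A $j$-new visit is also $(j+1)$-new.

Sort the $NT'$ visits by position, and cut the list at every gap longer than $10\delta_{j+1}$. The pieces are the *$j$-clusters*. Each has diameter at most

$$\eta_j=10NT\delta_{j+1}.$$

A $j$-cluster is *isolated* if the gaps next to it are longer than $10\delta_j$.

**Lemma 2.** *In every run there are $j\in\{1,\dots,J\}$ and an inner time $t$ such that each visit $(t,i)$ satisfies at least one of these conditions:*

- *(a) its position is within $10\delta_{j+1}$ of $P_j(t)$;*
- *(b) it is $j$-new and its $j$-cluster is isolated;*
- *(c) its $j$-cluster contains a visit made at a later time in the same block of rank $j-1$.*

**Proof.** For each pair $(j,t)$ that fails, choose a visit $(t,i)$ violating all three conditions. This visit is $(j+1)$-new, since it violates (a).

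A visit can be $(j+1)$-new without being $j$-new for only one $j$. This case accounts for at most $NT'$ pairs.

In the remaining case the chosen visit is $j$-new and its cluster is not isolated. Two pairs $(j,t)$ and $(j,t')$ with $t<t'$ cannot give the same cluster. Indeed, the visit at $t'$ is $j$-new and $\eta_j<10\delta_j$, so $t$ would lie in the same block of rank $j-1$ as $t'$. The visit at $t$ would then satisfy (c).

Each non-isolated $j$-cluster is next to a gap with length in $(10\delta_{j+1},10\delta_j]$. There are fewer than $NT'$ gaps, and each serves at most one $j$ and two clusters. Hence at most $3NT'$ pairs fail in all. The number of available pairs is $J(1-2/\omega)^JT'>3NT'$. □

### 3.3. Flattening

Fix $j$ and an inner time $t$, and drop the index $j$ from $d_j,\delta_j,D_j,\varepsilon_{j,k},\eta_j$. *The block* will mean the block of rank $j$ containing $t$. It starts at a time $t_0$ and lasts at most $L=\Delta m_j$ steps. Note that $d\leq L$ and $D=\omega L$. *The window* runs from $t$ to the end of the block of rank $j-1$ containing $t$. It lasts at most $d$ steps.

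Let $s$ be the word of $\omega d$ bits pushed at the start of the block. Condition on everything revealed before $t_0$ and on all input bits other than $s$. This fixes $x(t_0)$, the set $P'=P_j(t)$, and the input line from time $t$ on. We have $|P'|=2^{O(\omega)}$. From now on, *free* means free for $P'$.

Write $h=h_0+h_1$, where $h_1$ collects the scales smaller than $\delta$. Then

$$|h_1|=O(\varepsilon_0^4),\qquad |h_1'|=O(\varepsilon_0^3),\qquad |h_1''|=O(1).\tag{1}$$

We are going to replace $h_0$ by a constant near each isolated cluster in (b).

Let $C$ be a set of at most $N$ integers, pairwise at least $5$ apart, such that $|c\delta|\leq H'+1$ and $\xi_{\delta,c}$ is free for each $c\in C$. There are $2^{O(d)}$ such sets. The function

$$\chi_c(x)=\sum_{|c'-c|\leq1}B(x/\delta-c')$$

equals $1$ on $[(c-1)\delta,(c+1)\delta]$ and vanishes outside $I_c=[(c-2)\delta,(c+2)\delta]$. Let $Y$ be the box of vectors $y=(y_c)_{c\in C}$ with $|y_c-h_0((c+1)\delta)|\leq4\delta$. For $y\in Y$, put

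$$g=h_0+\sum_{c\in C}\chi_c\cdot(y_c-h_0).$$

Neither $Y$ nor $g$ depends on the coefficients $\xi_{\delta,c}$ with $c\in C$. The function $g$ is $C^2$, with $|g'|=O(1)$ and $|g''|=O(1/\delta)$. Between consecutive multiples of $\delta$ it is a polynomial of bounded degree.

The *flattened run* is the run of the block from $x(t_0)$ with output function

$$\psi=f\circ(g+h_1).$$

We call it *pinned* if each of its positions $u_i(t)$ satisfies at least one of these conditions:

- (a′) it is within $\varepsilon_K$ of $P'$;
- (b′) it is within $\delta$ of $c\delta$ for some $c\in C$;
- (c′) it is within $\varepsilon_K$ of the position of a visit made at a later time in the window.

We call it *successful* if it is pinned and its last $\omega d$ answers are within $0.4$ of the correct ones.

**Lemma 3.** *Fix $C$ and $g$ as above. The probability, over $s$ and the free coefficients of $h_1$, that the flattened run is successful is at most $2^{O(d)-\omega d}$.*

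This is proved in Section 4.

**Proof of Lemma 1 from Lemma 3.** Suppose that the true run is accurate to $0.35$ and that $(j,t)$ is as in Lemma 2. In each cluster arising in (b), choose one visit $(t,i)$ satisfying (b), and put an integer $c$ nearest to $u_i(t)/\delta$ into $C$. Newness and isolation show that $C$ is a set of the required kind.

By isolation, all visits of the block to $I_c$ belong to the corresponding cluster. They are therefore within $\eta$ of each other and within $0.6\delta$ of $c\delta$. Let $y_c$ be the value of $h_0$ at the first of them. Then $y\in Y$, and $|g-h_0|\leq2\eta$ at every position of the true run in the block. Since $\psi$ is $O(1)$-Lipschitz, the two runs differ by at most $2^{O(L)}\eta=o(\varepsilon_K)$. So the flattened run for this $y$ is successful.

We now bound the probability of this event. Fix $C$, $s$ and all coefficients except the $\xi_{\delta,c}$ with $c\in C$. This determines the set $\Sigma\subset Y$ of vectors for which the flattened run is successful.

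The position of the first visit to $I_c$ is determined before $\xi_{\delta,c}$ is revealed. If it is within $0.6\delta$ of $c\delta$, then $y_c$ is an affine function of $\xi_{\delta,c}$ with slope at least $B(0.6)$. For each of the at most $N!$ orders of these first visits, change variables from $\xi_{\delta,c}$ to $y_c$, one at a time. This bounds the probability by

$$O\big(\delta^{-(r+1)N}\big)\operatorname{vol}(\Sigma)=2^{O(d)}\operatorname{vol}(\Sigma).$$

By Fubini's theorem and Lemma 3, the mean of $\operatorname{vol}(\Sigma)$ is at most $2^{O(d)-\omega d}$. Summing over $C$ gives $2^{O(d)-\omega d}\leq2^{-\Delta}$. There are at most $JT$ pairs $(j,t)$, and $JT\,2^{-\Delta}\leq1/2$. □

## 4. The leak

In this section we prove Lemma 3, and all runs are flattened runs. We show that a pinned state can take only a few values, too few to determine $s$.

A quantity is *moderate* if its absolute value is at most $2^{O(D)}$, and *negligible* if it is at most $2^{-\Omega(\omega D)}$. The product of a moderate quantity and a negligible one is negligible. We write $p\approx q$ when $p-q$ is negligible.

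### 4.1. Regular runs

A *difference* is an expression $F=u_e-u_{e'}$ or $F=u_e-p$, where $e,e'$ are visits of the window and $p\in P'$. There are $2^{O(\omega)}$ differences. For fixed $s$, each is a function of the coefficients of $h_1$.

The run is *regular* if, for every $k<K$, every free coefficient $\xi$ of scale $\varepsilon_k$ and every difference $F$,

$$|F|\leq2\varepsilon_{k+1}\ \Longrightarrow\ |\partial F/\partial\xi|\leq\varepsilon_{k+1}^{1/3}.\tag{2}$$

**Lemma 4.** *The probability that the run is not regular is negligible.*

**Proof.** Fix $s$, $F$ and all coefficients but $\xi$. Differentiating the dynamics twice gives

$$|\partial^2F/\partial\xi^2|\leq2^{O(L)}/\varepsilon_k\leq\varepsilon_k^{-2}.$$

Cut the range of $\xi$ into intervals with lengths between $\frac14\varepsilon_k^2\varepsilon_{k+1}^{1/3}$ and $\frac12\varepsilon_k^2\varepsilon_{k+1}^{1/3}$. If (2) fails somewhere in one of them, then $|\partial F/\partial\xi|\geq\frac12\varepsilon_{k+1}^{1/3}$ throughout it. The part of it where $|F|\leq2\varepsilon_{k+1}$ then has length at most $8\varepsilon_{k+1}^{2/3}$.

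Thus (2) fails with probability $O(\varepsilon_k^{-2}\varepsilon_{k+1}^{1/3})$. Sum over $k$, over $F$ and over the $O(1/\varepsilon_k)$ relevant coefficients, and use $\varepsilon_{k+1}=\varepsilon_k^\omega$. □

### 4.2. Tangent vectors

Let $v=(v_e)$ be a family of numbers indexed by the visits of the window, and let $v(\tau)\in\mathbb R^N$ be its part at time $\tau$. For the two kinds of difference, put $F[v]=v_e-v_{e'}$ and $F[v]=v_e$ respectively. Call $v$ *$k$-coherent* if it is moderate and $F[v]\approx0$ whenever $|F|\leq2\varepsilon_k$.

The Jacobian matrix of one step is $A_\tau=W\operatorname{diag}(\psi'(u(\tau)))$.

**Lemma 5.** *Consider a regular pinned run, and an index $i$ that does not satisfy (b′). There is no $0$-coherent family $v$ with $v_i(t)=1$ and $v(\tau+1)\approx A_\tau v(\tau)$ throughout the window.*

**Proof.** Suppose that $v^0$ is such a family. We first construct $k$-coherent families $v^k$, for $k\leq K$, such that in the window

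$$v^{k+1}(\tau+1)\approx A_\tau\big(v^{k+1}(\tau)+v^k(\tau)\big).\tag{3}$$

Write $\tilde h=g+h_1$, and suppose that $v^k$ is given. If $\xi_{\varepsilon_k,c}$ is free and its bump is non-zero at the position of some visit $e$ of the window, choose such an $e$ and put $\alpha_c=\tilde h'(u_e)v^k_e$. Otherwise put $\alpha_c=0$. Let $\alpha(x)=\sum_c\alpha_cB(x/\varepsilon_k-c)$. For every visit $e$ of the window,

$$\alpha(u_e)\approx\tilde h'(u_e)\,v^k_e.\tag{4}$$

Indeed, $\alpha(u_e)$ is a convex combination of the $\alpha_c$ whose bumps are non-zero at $u_e$. If such a coefficient is free, $\alpha_c$ was defined from a position within $2\varepsilon_k$ of $u_e$, and we use coherence and $|\tilde h''|=O(1/\delta)$. If it is not free, $u_e$ is within $2\varepsilon_k$ of $P'$, so $v^k_e\approx0=\alpha_c$.

Now define, on the whole block,

$$v^{k+1}=\sum_c\alpha_c\,\frac{\partial u}{\partial\xi_{\varepsilon_k,c}}.$$

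It vanishes at $t_0$, and by the chain rule

$$v^{k+1}(\tau+1)=A_\tau v^{k+1}(\tau)+W\operatorname{diag}\big(f'(\tilde h(u(\tau)))\big)\,\alpha(u(\tau)).$$

Hence $v^{k+1}$ is moderate, and (4) gives (3). At most $2Nd$ of the $\alpha_c$ are non-zero, so (2) shows that $v^{k+1}$ is $(k+1)$-coherent. This completes the construction.

Put $V(\tau)=\sum_{k=0}^Kv^k(\tau)X^k$. We compute modulo $X^{K+1}$ and apply $\approx$ to each coefficient. By (3),

$$V(\tau+1)\approx(1+X)A_\tau V(\tau).$$

Let $\mathcal I$ be the set of indices that satisfy (c′). An index $l\notin\mathcal I$ contributes negligibly to $V(t+1)$: in case (a′) we have $V_l(t)\approx0$, and in case (b′) column $l$ of $A_t$ is negligible, by (1) and the flatness of $g$. Since $v_i^0(t)=1$, the index $i$ does not satisfy (a′), and so $i\in\mathcal I$.

For $l\in\mathcal I$, let the later visit in (c′) occur at time $t+\tau_l$, where $\tau_l\geq1$. By coherence, $V$ takes the same value at the two visits up to a negligible error. Therefore

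$$V_l(t)\approx(1+X)^{\tau_l}\sum_{l'\in\mathcal I}\Lambda_{ll'}V_{l'}(t)\qquad(l\in\mathcal I)\tag{5}$$

for a moderate real matrix $\Lambda$. Consider the polynomial

$$\Pi(Z)=\det\big(\mathrm{Id}-\operatorname{diag}(Z^{\tau_l})\Lambda\big)=\sum_n\gamma_nZ^n.$$

We have $\gamma_0=1$. The expansion in principal minors shows that $\Pi$ has at most $2^N=K$ monomials.

Multiplying (5) by the adjugate matrix gives $\Pi(1+X)V_i(t)\approx0$. The series $V_i(t)$ has constant term $1$, so it has a moderate inverse. Hence $\Pi(1+X)\approx0$, that is,

$$\sum_n\gamma_n\binom nk\approx0\qquad(0\leq k\leq K).$$

Let $q(n)$ be the product of the factors $1-n/n'$ over the non-zero exponents $n'$ of $\Pi$. It has degree less than $K$ and is $O(1)$ on $\{0,\dots,K\}$. It is therefore a combination of the $\binom nk$, $k<K$, with bounded coefficients. We conclude that $1=\sum_n\gamma_nq(n)\approx0$, which is false. □

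### 4.3. Counting states

To pass from tangent vectors to a count, we use a form of Yomdin's theorem [10]. We include the short argument because the dependence on the degree matters.

**Lemma 6.** *For every $p$ there is a constant $b$ with the following property. Let $\Phi$ be a polynomial in $p$ variables of degree at most $q$, where $q\geq2$, and let $\gamma>0$. Let $Z$ be the set of points of $[-1,1]^p$ at which all first partial derivatives of $\Phi$ have absolute value at most $\gamma$. Then $\Phi(Z)$ is covered by $q^b$ intervals of length $\gamma$.*

**Proof.** For $y\in\Phi(Z)$, let $\zeta(y)$ be the lexicographically least point of the compact set $Z\cap\Phi^{-1}(y)$. The graph of $\zeta$ is defined by a first-order formula whose shape depends only on $p$, in polynomials of degree at most $q$.

In a fixed number of variables, quantifier elimination and cylindrical decomposition produce polynomially many polynomials and cells, of polynomial degree [1, Chs. 11 and 14]. So $\Phi(Z)$ splits into $q^{O(1)}$ points and open intervals, on each of which every coordinate of $\zeta$ is $C^1$ and monotone. On such an interval,

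$$1=\nabla\Phi\cdot\zeta'\leq\gamma\sum_l|\zeta_l'|.$$

Integrating shows that its length is at most $2p\gamma$. □

**Lemma 7.** *There is a union of $2^{O(d)}$ intervals of length $2^{-D}$, independent of $s$ and $h_1$, that contains $u_i(t)$ whenever the run is regular and pinned and $i$ does not satisfy (b′).*

**Proof.** Run the window with output function $f\circ g$, starting from a vector $U$ of positions at time $t$. Denote the resulting positions and differences by $\bar u_e(U)$ and $\bar F(U)$. These functions depend on neither $s$ nor $h_1$. Now take $U=u(t)$. By (1) we have $|\bar u_e(U)-u_e|\leq\varepsilon_0$, and the Jacobian matrices of the two runs differ negligibly.

Let $R=2^D$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis. Let $\mathcal H$ be the convex hull of the vectors $\pm\mathbf e_l/R$ and of the vectors

$$\pm\frac{\nabla\bar F(U)}{4R\varepsilon_0}\qquad\text{for which }|\bar F(U)|\leq4\varepsilon_0.$$

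Suppose that $\mathbf e_i\notin\mathcal H$. By separation there is a vector $z$ with $z_i=1$, $\|z\|_\infty\leq R$, and $|\nabla\bar F(U)\cdot z|\leq4R\varepsilon_0$ for all these $F$. The family $v_e=\nabla\bar u_e(U)\cdot z$ is then $0$-coherent and contradicts Lemma 5.

Thus $\mathbf e_i\in\mathcal H$. By Carathéodory's theorem, there are differences $F_0,\dots,F_N$ with $|\bar F_l(U)|\leq4\varepsilon_0$, and numbers $\nu_l\in[-1,1]$, such that

$$\Big\|\mathbf e_i-\sum_l\frac{\nu_l\nabla\bar F_l(U)}{4R\varepsilon_0}\Big\|_\infty\leq\frac1R.$$

The *itinerary* of $U$ records, for each visit $e$ of the window, an interval of the grid $\delta\mathbb Z$ containing $\bar u_e(U)$ and a piece of $f$ containing $g(\bar u_e(U))$. Knowing $O(d)$ bits of each coordinate of $U$ determines every $\bar u_e(U)$ to within $\delta$. This leaves a bounded number of choices for each of at most $Nd$ visits, so there are $2^{O(d)}$ itineraries.

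Replace $f$ and $g$, at each visit, by the polynomial pieces that the itinerary names. Each $\bar F_l$ becomes a polynomial $\hat F_l$ of degree $2^{O(d)}$. It has the same value and gradient at $U$, because $f$ and $g$ are $C^1$. Put

$$\Phi(U',\nu')=U'_i-\sum_l\frac{\nu'_l\,\hat F_l(U')}{4R\varepsilon_0}.$$

At $(U,\nu)$, all first partial derivatives of $\Phi$ have absolute value at most $1/R$, and $|\Phi-U_i|\leq(N+1)/R$.

The polynomial $\Phi$ is determined by $i$, the itinerary and the chosen differences, so it belongs to a fixed list of $2^{O(d)}$ polynomials. Apply Lemma 6 to each of them, after rescaling $[-H',H']$ to $[-1,1]$. □

**Proof of Lemma 3.** Fix $h_1$. In a regular pinned run, each coordinate of $x(t+1)=\psi(u(t))$ lies in one of $2^{O(d)}$ intervals of length $O(2^{-D})$ that do not depend on $s$. For an index satisfying (b′), this holds because the coordinate is $f(y_c)+O(\varepsilon_0^4)$. For the other indices it follows from Lemma 7. Hence $x(t+1)$ lies in one of $2^{O(d)}$ boxes of diameter $O(2^{-D})$.

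Suppose that two words $s$ lead to the same box. The later inputs are the same, so the later answers in the block differ by at most $2^{O(L)-D}<0.2$. If both runs are successful, the two words are equal.

So at most $2^{O(d)}$ of the $2^{\omega d}$ words give a regular successful run. Average over $h_1$ and add the probability in Lemma 4. □

This completes the proof of Theorem 1.

## 5. Fast networks

We now prove Theorem 2. The notation is independent of Sections 3 and 4. We describe the treatment of one stack, since the others are handled in parallel in the same way.

### 5.1. Signals and registers

A *signal* is a real variable $z$ which is replaced, at each time step, by one of a bounded number of linear forms $\lambda$ in the signals. The form is selected by Boolean units $g_\lambda$, exactly one of which equals $1$.

Choose $b$ in the interval of Definition 1. Give each form a unit $x_\lambda$ with argument $b+\varepsilon\lambda-A(1-g_\lambda)$, and represent the signal by

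$$z=\frac{\sum_\lambda x_\lambda-\phi(b)}{\varepsilon\,\phi'(b)}.$$

Our signals will be bounded by $20$, so a large constant $A$ switches off the units that are not selected. By Taylor's formula, the new value of $z$ is the selected $\lambda$ with an error at most $\kappa\lambda^2$. Here $\kappa=O(\varepsilon)$ is a constant that we may take as small as we like.

As in [5], saturation makes Boolean gates exact. The same holds for sign tests with a fixed margin. We group time steps into *ticks* of constant length. In a tick, the control makes its tests, updates its state and orders one operation on each signal. During the other steps of the tick, the signals are copied to themselves.

The arrival of letter $r+1$ opens *round* $r$. A round consists of a bounded number of bookkeeping ticks, followed by between $\Gamma$ and $2\Gamma$ working ticks, where $\Gamma=\Theta(\Delta)$. We assume that $\Gamma$ is large in terms of $k$.

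A stack $s_1s_2\dots$, top first, has the code $w=\sum_l(2s_l-1)4^{-l}$. The empty stack has code $0$. Otherwise $1/6\leq|w|\leq1/3$, and the sign of $w$ gives the top bit.

A *register* is a pair of signals $(y,z)$, ideally equal to $2^{-d}(1,w)$. The integer $d$ is its *depth*. A push is $z\leftarrow(z\pm y)/4$, and a pop of a known top bit is $z\leftarrow4z\mp y$. A deep register is accurate but takes long to read, so we keep copies of the stack at several depths.

### 5.2. The schedule

Put $Q=2^{k+5}$ and $\rho=Q/\Gamma$. We may assume that $\rho\leq1/8$. The network has a register $S_0$, a reading register, and $k$ *levels*. Level $i$ has two registers $R_i,S_i$ and a signal called its *timer*.

At the start of each round, the control makes one step of $M$, displays the output, and applies the stack operation to all registers.

The registers start as $(1,0)$, and in round $0$ they are halved at every working tick. No reading is needed in that round, since the stack was empty. In each later round, $S_0$ is multiplied by $2^{-Q}$ before any copies are made.

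From round $1$ on, level $i$ repeats the following *cycle*.

1. Copy $S_{i-1}$ to $R_i$, and its first signal to the timer.
2. At the start of every round of the cycle, multiply $R_i$ by $2^{-Q}$.
3. In the first round, halve $R_i$ at every working tick.
4. In the following rounds, double $R_i$ and the timer at every working tick until the timer has depth $0$. Then clear the timer. When that round ends, copy $R_i$ to $S_i$.

In every round $r\geq1$, the reading register receives a copy of $S_k$. It is multiplied by $32$ at every working tick until its depth is at most $0$. The signs of $z\pm y/12$ then give the top of the stack, or show that it is empty, and the register is cleared.

Depth at most $0$ is detected by the test $y>3/4$, and likewise for timers. Each level needs a bounded number of signals and a control of bounded size. The network therefore has at most $c_Mk$ units.

Assume for the moment that all tests give their ideal results. A cycle that starts from depth $d$ lasts $c$ rounds and ends at depth $d'$, where

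$$1+\frac d{2\Gamma}\leq c\leq2+\frac d\Gamma,\qquad \Gamma+Qc\leq d'\leq2\Gamma+Qc.\tag{6}$$

Since $\Gamma\geq Q$, the depth of $R_i$ never falls below $\min(d,d'-Q)$ during the cycle.

By induction on $i$, (6) shows that up to round $r$ the depth of $S_i$ is at most $4\Gamma+Qr\rho^i$. It also shows that a cycle of level $i$ begun by round $r$ lasts at most $6+r\rho^i$ rounds. In particular, $S_k$ has depth at most $5\Gamma$, and is read within one round, as long as

$$r\leq(\Gamma/Q)^{k+1}.\tag{7}$$

### 5.3. Errors

Follow the content of a register in round $r$ back through the copies that produced it. For each level $i$ up to its present one, let $r_i$ be the round in which it entered level $i$. Put $r_i=0$ if it descends from the initial content of a level $i'\geq i$.

A content stays at one level for at most two cycles. Hence $r-r_i\leq12k+4r\rho^i$. The case $i=1$ gives $r\leq2r_1+24k$, and therefore

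$$r-r_i\leq24k+8r_1\rho^i.$$

If the content came from $S_0$, it left at depth at least $\Gamma+Qr_1$. Otherwise $r_1=0$, and it had depth at least $\Gamma$ at the end of round $0$. By (6), its depth while at level $i$, after round $0$, is in both cases at least

$$\Gamma+Qr_1(\rho/2)^i\ \geq\ \Gamma+32r_1\rho^i\ \geq\ \Gamma-96k+4(r-r_i).\tag{8}$$

Measure the errors of a register by $\alpha=\ln(2^dy)$ and $\beta=z/y-w$. Suppose that they have so far been at most $1/100$ in absolute value. A time step ending at depth $d$ adds $O(\kappa2^{-d})$ to each. In addition, a pop multiplies $\beta$ by $4$ and a push divides it by $4$.

The stack has height at most $r'+1$ in round $r'$. An error made in that round has thus been multiplied by at most $4^{1+\min(r',\,r-r')}$ in round $r$. The contributions to the total error are as follows.

- Round $0$ and the final reading give $O(\kappa)$, because the depths form arithmetic progressions.
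- The later time spent in $S_0$ gives $O(\kappa\Gamma2^{-\Gamma})\sum_{r'}4^{r'}2^{-Qr'}=O(\kappa)$.
- By (8), the time spent in the levels gives $O(\kappa\Gamma2^{96k-\Gamma})\sum_{r'\leq r}4^{r-r'}2^{-4(r-r')}=O(\kappa)$.

A timer waits one round at depth at least $\Gamma$ and then grows geometrically, so its relative error is also $O(\kappa)$.

For small $\kappa$, induction on time now shows that all errors stay below $1/100$. All tests therefore give their ideal results, with a fixed margin. By (7), a period $O(n^{1/(k+1)})$ suffices for $n$ steps. This proves Theorem 2. □

## 6. Final remarks

Theorem 1 concerns a period that is guaranteed at every step. It does not bound the total time of a network that may pause for long stretches, because Lemma 2 needs most times to be inner. Is the total time also $n^{1+\Omega(1/N)}$ for a generic $\phi\in\mathscr S$?

Our slow sigmoids come from a category argument and have structure at infinitely many scales. We do not know whether a polynomial lower bound holds for an explicit member of $\mathscr U$, such as the one equal to $3x^2-2x^3$ on $[0,1]$.
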